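# Sharp noise limits for data-based system representations with missing inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-length behavior of a linear system can often be recovered from a record with missing samples. We study by how much measurement noise must be amplified in this process. We consider single-output systems of order $n$ with at least two inputs, bounded gain and a fixed controllability margin. If only outputs are periodically missing, at a fixed rate below one, a suitable experiment gives amplification $O(\sqrt n)$. If instead a fixed fraction $\alpha<1/2$ of one input is missing, periodically or at random, every guarantee based on the available inputs has amplification at least $\tan(\pi/4+\pi\alpha/2)^{\,n-o(n)}$ for records of polynomial length. If the length also grows faster than $n^2$, this exponent is attained for systems with $o(n)$ nonzero poles, and is attained within a factor of two in general. When one input sample per period is missing, polynomial amplification is possible if and only if the period is at least of order $n/\log n$.

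## I. Introduction

Direct data-based control represents a linear time-invariant system by its finite-length trajectories. The fundamental lemma [1] obtains these from one persistently exciting record, and [2] obtains them from several short ones. For complete but noisy data, quantitative versions are available [3], and the error can be measured by principal angles between behaviors [4]. Real records often have gaps as well as noise.

Alsalti, Markovsky, Lopez and Müller [5] recover the behavior from complete submatrices of an incomplete Hankel matrix. Under excitation and observability assumptions, they prove that this succeeds when outputs are missing with period $\ell+1$, where $\ell$ is the lag. Shorter periods of missing outputs are treated in [6]. The authors of [5] report that their method performs equally well in simulations when inputs are missing. They leave open how to guarantee success through conditions on the *available* inputs, and how to bound the largest principal angle in terms of the noise level. We address both questions for single-output systems and determine how good such a guarantee can be.

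Many identification methods accept missing inputs, e.g., [7]–[9], and aliasing is a known source of non-uniqueness [10]. The closest observation to our results is that of Risuleo, Bottegal and Hjalmarsson [11], who found numerically that missing inputs do more harm than missing outputs. Lower bounds for static regression with missing covariates are given in [12]. Exponential lower bounds for identification from complete data arise from weak excitation of the state [13] or from hard-to-resolve poles [14]. The systems in our lower bounds are easy to identify from complete data, so the exponential loss is due to the missing inputs alone. To our knowledge, no such bound was known.

We prove three results for the class of systems defined in Section III. Write $\lambda(\beta)=\tan(\pi(1+\beta)/4)$, and note that $\ell=n$ for single-output systems.

1. Suppose there are at least two inputs and every $P$th sample of one of them is missing, where $3\le P\le n+1$. Any guarantee based on the available inputs amplifies noise by at least $\lambda(2/P)^n/(160\sqrt P)$. This holds for every input of at most unit power and every record length.
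2. For periodic patterns with sufficiently few missing entries, we give a checkable excitation condition on the available inputs and an error bound valid at all horizons. For finite impulse response (FIR) systems it matches the lower bound up to a polynomial factor. If only outputs are missing, the exponential factor disappears.
3. For random losses of one input at rate $\alpha<1/2$ and a stated range of record lengths, the optimal amplification is $\lambda(2\alpha)^{n+o(n)}$ when there are $o(n)$ nonzero poles. It drops to $\lambda(\alpha)^{n+o(n)}$ if the missing values may also be assumed exciting. With arbitrarily many poles, the exponents are determined within a factor of two.

Section II collects notation and tools, and Section III formulates the problem. Section IV constructs nearly indistinguishable systems. Sections V and VI treat periodic and random patterns, and Section VII concludes.

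## II. Preliminaries

We write $\sigma$ for the shift, $(\sigma x)(t)=x(t+1)$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $s_j(\cdot)$ is the $j$th largest singular value. For a polynomial $f=\sum_{k=0}^D f_kz^k$ with scalar or row-vector coefficients, let $\|f\|_2^2=\sum_k\|f_k\|^2$ and $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$. Then $\|f\|_2\le\|f\|_\infty\le\sqrt{D+1}\,\|f\|_2$.

Given the degree bound $D$ and $L>D$, the Toeplitz matrix $\mathscr T_L(f)$ maps $x_{[0,L-1]}$ to $(f(\sigma)x)_{[0,L-D-1]}$. Multiplying it on the left by a row vector $\xi$ amounts to polynomial multiplication. Parseval's identity therefore gives

$$\min_{|z|=1}\|f(z)\|\,\|\xi\|\le\|\xi\,\mathscr T_L(f)\|\le\|f\|_\infty\|\xi\|.\tag{1}$$

For $0\le\beta<1$, let

$$\lambda(\beta)=\tan\frac{\pi(1+\beta)}4=\sec\frac{\pi\beta}2+\tan\frac{\pi\beta}2 .$$

The derivative of $\log\lambda$ is $\frac\pi2\sec\frac{\pi\beta}2$. By convexity and $\lambda(2/3)=2+\sqrt3$,

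$$\pi\beta/2\le\log\lambda(\beta)\le2\beta\qquad(0\le\beta\le2/3).\tag{2}$$

The Chebyshev polynomial $\mathfrak T_k$ satisfies $\mathfrak T_k(\sec\frac{\pi\beta}2)=\frac12(\lambda(\beta)^k+\lambda(\beta)^{-k})$. We use the sharp Remez inequality of Tikhonov and Yuditskii.

**Theorem 1** ([15, Thm. 1.2]). *Let $f$ be a scalar polynomial of degree at most $k$, and let $0<\beta<1$. If $|f|\le1$ on the unit circle outside a set of length at most $2\pi\beta$, then $\|f\|_\infty\le\mathfrak T_k(\sec\frac{\pi\beta}2)\le\lambda(\beta)^k$.*

Up to scaling, equality in the first bound is attained by the Dolph–Chebyshev low-pass filter [16],

$$c_{k,\beta}(e^{i\theta})=e^{ik\theta/2}\,\frac{\mathfrak T_k(\sec\frac{\pi\beta}2\cos\frac\theta2)}{\mathfrak T_k(\sec\frac{\pi\beta}2)}.$$

This is a real polynomial of degree $k$ with

$$c_{k,\beta}(1)=\|c_{k,\beta}\|_\infty=1,\qquad|c_{k,\beta}(e^{i\theta})|\le2\lambda(\beta)^{-k}\quad(\pi\beta\le|\theta|\le\pi).\tag{3}$$

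## III. Noise gain of a record with missing data

### A. Problem formulation

Consider systems $\mathscr B$ with $m$ inputs, one output and trajectories $w=(u,y)$, given by

$$a(\sigma)y=b(\sigma)u,\qquad\deg a=n\ge1,\quad\deg b\le n.\tag{4}$$

With $R=[\,b\ \ {-a}\,]$, the behavior of length $d>n$ is $\mathscr B|_d=\ker\mathscr T_d(R)$. Following [5], we compare systems by their largest principal angle:

$$\delta_d(\mathscr B,\mathscr B')=\sin\theta_{\max}(\mathscr B|_d,\mathscr B'|_d),\qquad\delta=\sup_{d>n}\delta_d .$$

Since $\delta_d$ is the distance between two orthogonal projectors, $\delta$ satisfies the triangle inequality. To isolate the effect of missing data, we work in a class that is well conditioned when nothing is missing.

**Definition 1.** For $0\le n_a\le n$ and $\gamma\ge2$, the class $\Sigma=\Sigma(m,n,n_a,\gamma)$ consists of the systems with a representation (4) such that:

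- (A1) $a=z^{n-n_a}a_0$ for a polynomial $a_0$;
- (A2) $|a(z)|\ge1/\gamma$ and $\|R(z)\|\le\gamma$ for $|z|=1$;
- (A3) $\min_{\rho\in\mathbb R}\|R'-\rho R\|_2\le\gamma\|a'b-ab'\|_2$ for every $R'=[\,b'\ \ {-a'}\,]$ of degree at most $n$.

Condition (A1) allows at most $n_a$ nonzero poles. It is void for $n_a=n$ and describes FIR systems for $n_a=0$. Condition (A3) is a controllability margin: if $a$ and $b$ are coprime, then $a'b=ab'$ forces $R'=\rho R$. Hence every controllable system (4) without poles on the unit circle lies in $\Sigma(m,n,n,\gamma)$ for some $\gamma$.

A record has length $T>n$, and a known set of its scalar entries is missing. Let $\|w\|_{\rm av}$ be $T^{-1/2}$ times the Euclidean norm of the available entries of $w$. Noise is measured in this seminorm.

**Definition 2.** For a complete input sequence $u$, the *noise gain* is

$$K_1(u)=\sup\frac{\delta(\mathscr B,\mathscr B')}{\|w-w'\|_{\rm av}}\in[0,\infty].$$

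The supremum is over distinct $\mathscr B,\mathscr B'\in\Sigma$, all $w\in\mathscr B|_T$ with input $u$, and all $w'\in\mathscr B'|_T$. Let $K_2(u)$ be the supremum of $K_1$ over all inputs with the same available entries as $u$. For $\nu\in\{1,2\}$, let $K_\nu^*$ be the infimum of $K_\nu(u)$ over inputs with $\|u_i\|^2\le T$ in each channel $i$.

Thus $K_2$ governs guarantees that rely only on the available inputs, while $K_1$ also permits assumptions on the missing values.

**Remark 1.** If the noise is at most $\varepsilon$, every model in $\Sigma$ that fits the data to within $\varepsilon$ has error at most $2K_\nu(u)\varepsilon$.

Conversely, suppose an estimator guarantees error at most $K\varepsilon$ for all $\varepsilon$, and its guarantee covers both $w$ and $w'$. Applying it to their midpoint gives $\delta(\mathscr B,\mathscr B')\le K\|w-w'\|_{\rm av}$. The pairs in our lower bounds have identical available inputs, and for $\nu=1$ their missing inputs are arbitrarily close. The bounds therefore apply to every estimator whose guarantee on $\Sigma$ depends only on the available inputs ($\nu=2$), or holds in a neighborhood of $u$ ($\nu=1$).

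The following example shows the mechanism behind the lower bounds.

**Example 1.** Consider the systems $y(t+1)=u(t)$ and $y'(t+1)=-u'(t+1)$, with inputs missing at even times. Prescribe any common values $u(t)=u'(t)$ at odd times. At even times, set $u(t)=-u(t+1)$ and $u'(t)=-u(t-1)$. Then $u+\sigma u'=0$, so the two systems produce the same output from the same initial output. Their static gains are $+1$ and $-1$.

If only every third input is missing, the missing values can still cancel $u+\sigma u'$ on two thirds of the frequency axis. A common low-pass factor in the two systems then hides the remaining third, up to an exponentially small error.

### B. Comparing two systems

For $\mathscr B,\mathscr B'\in\Sigma$, put $D=n+n_a$ and define

$$\Delta=a_0'b-a_0b',\qquad f=a_0b',\qquad g=a_0a'=a_0'a .$$

These polynomials have degree at most $D$. By (A2), on the unit circle we have $\|[\,f\ \ g\,]\|\le\gamma^2$ and $|g|\ge\gamma^{-2}$.

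**Lemma 1.** *We have $\delta(\mathscr B,\mathscr B')\le\gamma^2\sqrt{n+1}\,\|\Delta\|_2$. Moreover, for $L>D$, all $(u,y)\in\mathscr B|_L$ and $(u',y')\in\mathscr B'|_L$ satisfy*

$$\mathscr T_L(\Delta)u=\mathscr T_L(f)(u'-u)+\mathscr T_L(g)(y-y').\tag{5}$$

*Proof.* Passing to orthogonal complements, $\delta_d$ is the largest distance from a unit vector $\xi\mathscr T_d(R')$ to the row space of $\mathscr T_d(R)$. By (1) and (A2), $\|\xi\|\le\gamma$. The distance is therefore at most $\gamma\|R'-\rho R\|_\infty$ for every $\rho$. Now use (A3) and $a'b-ab'=z^{n-n_a}\Delta$.

Multiplying the two system equations by $a_0'(\sigma)$ and $a_0(\sigma)$ gives $g(\sigma)y=(\Delta+f)(\sigma)u$ and $g(\sigma)y'=f(\sigma)u'$. Their difference is (5). ∎

## IV. Nearly indistinguishable systems

We now make Example 1 quantitative. Let $m\ge2$. For a real polynomial $\varphi$ with $\deg\varphi\le n$ and $\|\varphi\|_\infty\le1$, define

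$$\mathscr B_\varphi:\qquad\sigma^ny=\varphi(\sigma)u_1+u_2 .$$

The second input serves only to ensure (A3).

**Lemma 2.** *The system $\mathscr B_\varphi$ belongs to $\Sigma$ for every $n_a$ and every $\gamma\ge2$. For two such systems and $d>n$,*

$$\delta_d(\mathscr B_\varphi,\mathscr B_{\varphi'})\ge|\varphi(1)-\varphi'(1)|\sqrt{(1-n/d)/6}.\tag{6}$$

*Proof.* Conditions (A1) and (A2) hold because $a=z^n$ and $\|R\|_\infty\le\sqrt3$. For (A3), subtract a multiple of $R$ from $R'$ so that $\deg a'<n$. This leaves $E=a'b-ab'$ unchanged. Its components are

$$E_1=a'\varphi-z^nb_1',\qquad E_2=a'-z^nb_2',\qquad E_i=-z^nb_i'\quad(i\ge3).$$

Hence $\|a'\|_2^2+\|b_2'\|_2^2=\|E_2\|_2^2$ and $\|b_1'\|_2\le\|E_1\|_2+\|E_2\|_2$. It follows that $\|R'\|_2^2\le3\|E\|_2^2$.

For (6), take the constant trajectory of $\mathscr B_\varphi$ with $u_1=1$, $y=\varphi(1)$ and all other inputs zero. Its norm on $d$ samples is at most $\sqrt{2d}$. It violates each of the $d-n$ equations of $\mathscr B_{\varphi'}|_d$ by $|\varphi(1)-\varphi'(1)|$. The matrix of these equations has norm at most $\sqrt3$, which gives (6). ∎

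In particular, $\delta\ge|\varphi(1)-\varphi'(1)|/\sqrt6$. All lower bounds below also hold at any fixed horizon $d>n$, after multiplication by $\sqrt{1-n/d}$.

We build $N$-periodic trajectories, with $N\ge T$, and restrict them to the record. Put $\theta_j=2\pi j/N$ and $\hat x(j)=\sum_{t=0}^{N-1}x(t)e^{-i\theta_jt}$. Call a nonempty set $M\subseteq\{0,\dots,N-1\}$ *free* if, for each $t\in M$, either $t\ge T$ or $u_1(t)$ is missing.

For a set $X$ of at most $N$ real numbers, distinct modulo $N$, define

$$V_X=[e^{-i\theta_jt}]_{j,\ t\in X},\qquad\kappa(X)=\sqrt N\,\|V_X^{-1}\|,$$

where $j$ runs over $|X|$ consecutive integers. The Vandermonde matrix $V_X$ is invertible. The number $\kappa(X)$ does not depend on which consecutive integers are used, and $\kappa(X)\ge1$.

**Lemma 3.** *Let $m\ge2$ and $\|u_1\|^2\le T$. Let $M$ be free and put $\beta=|M|/N$.*

*(a) If $\beta<1$, then $K_1(u)\ge\lambda(\beta)^n/(10\kappa(M))$.*

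*(b) Let $\beta<1/2$. Let $\tau\in\mathbb R$ be such that $M$ and $M-\tau$ are disjoint modulo $N$, and put $\kappa=\kappa(M\cup(M-\tau))$. Let $p$ be a real Laurent polynomial such that, for some $k\ge0$, both $z^k$ and $z^kp$ are polynomials of degree at most $n_p\le n$. Suppose that $p(1)=\|p\|_\infty=1$ and*

$$|p(e^{i\theta})-e^{i\tau\theta}|\le1/(2\kappa)\qquad(|\theta|\le2\pi\beta).\tag{7}$$

*Then $K_2(u)\ge\lambda(2\beta)^{n-n_p}/(20\kappa)$.*

*Proof.* Pad $u$ with zeros to length $N$, extend it periodically, and write $x=u_1$. Norms are taken over one period. The two trajectories will share the inputs $u_2,\dots,u_m$.

(a) Choose $|M|$ consecutive integers that include all $j$ with $|j|<|M|/2$. There is a signal $v$ supported on $M$ with $\hat v=\hat x$ at these integers and $\|v\|\le\kappa(M)\|x\|$. Replace $v$ by its real part. Since $x$ is real, we still have $\hat v(j)=\hat x(j)$ for $|\theta_j|<\pi\beta$.

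Let $c=c_{n,\beta}$ and $\eta>0$. Drive $\mathscr B_c$ by $x$ and $\mathscr B_{c/(1+\eta)}$ by $x+\eta v$. The available inputs agree, and

$$\sigma^n(y-y')=\frac{\eta}{1+\eta}\,c(\sigma)(x-v).$$

By (3) and $\|x-v\|\le2\kappa(M)\sqrt T$, we get $\|w-w'\|_{\rm av}\le\frac{\eta}{1+\eta}\,4\kappa(M)\lambda(\beta)^{-n}$. By Lemma 2, the systems are at distance at least $\frac{\eta}{1+\eta}/\sqrt6$. The claim follows from $4\sqrt6<10$.

(b) For $v,v'$ supported on $M$, consider the square linear map

$$(v,v')\mapsto\big(\hat v(j)+p(e^{i\theta_j})\hat v'(j)\big)_{-|M|<j\le|M|}.$$

With $e^{i\tau\theta_j}$ in place of $p(e^{i\theta_j})$, its matrix would be $V_{M\cup(M-\tau)}$, whose smallest singular value is $\sqrt N/\kappa$. By (7) and Parseval's identity, the two maps differ by at most $\sqrt N/(2\kappa)$ in norm. Our map therefore has an inverse of norm at most $2\kappa/\sqrt N$.

Since $\|x+p(\sigma)x\|\le2\sqrt T$, we can choose $(v,v')$ of norm at most $4\kappa\sqrt T$ such that the transform of

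$$e=(x+v)+p(\sigma)(x+v')$$

vanishes for $-|M|<j\le|M|$. After replacing $v,v'$ by their real parts, it still vanishes for $|\theta_j|<2\pi\beta$. Also $\|e\|\le(2+4\sqrt2\,\kappa)\sqrt T\le8\kappa\sqrt T$.

Let $c=c_{n-n_p,2\beta}$, $\varphi=z^kc$ and $\varphi'=-z^kpc$. Drive $\mathscr B_\varphi$ by $x+v$ and $\mathscr B_{\varphi'}$ by $x+v'$. Both inputs agree with $u$ at the available entries, and $\sigma^n(y-y')=\sigma^kc(\sigma)e$. By (3),

$$\|w-w'\|_{\rm av}\le16\kappa\,\lambda(2\beta)^{n_p-n}.\tag{8}$$

Finally, $\varphi(1)=1$ and $\varphi'(1)=-1$, so $\delta\ge2/\sqrt6$. The claim follows from $8\sqrt6<20$. ∎

## V. Periodically missing data

### A. Lower bound

For periodic patterns, $\kappa$ is found by the aliasing computation familiar from recurrent nonuniform sampling [17].

**Theorem 2.** *Let $m\ge2$ and $2\le P\le n+1$. Suppose $u_1(t)$ is missing for all $t$ in one residue class modulo $P$. For every $T>n$ and every input with $\|u_1\|^2\le T$,*

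$$K_1(u)\ge\frac{\lambda(1/P)^n}{10\sqrt P},\qquad\text{and}\qquad K_2(u)\ge\frac{\lambda(2/P)^n}{160\sqrt P}\quad\text{if }P\ge3.$$

*If $P=2$, then $K_2(u)=\infty$.*

*Proof.* Let $N\ge T$ be a multiple of $P$, and let $M$ be the residue class. Up to unimodular row factors, $V_M$ is the Fourier matrix of size $N/P$. Thus $\kappa(M)=\sqrt P$, and Lemma 3(a) gives the first bound.

For $P\ge3$, take $\tau=n_p=\lfloor P/2\rfloor$, $k=0$ and $p=z^\tau$. Pair the rows $j$ and $j+N/P$ of $V_{M\cup(M-\tau)}$. Up to unimodular row and column factors, each pair acts on $(\hat v(j),\hat v'(j))$ by

$$\begin{bmatrix}1&1\\1&e^{2\pi i\tau/P}\end{bmatrix}.$$

The square of its smallest singular value is $2-2\cos(\pi\tau/P)\ge1$. Summing over $N/P$ consecutive values of $j$ gives $\kappa\le\sqrt P$. By (2), $\lambda(2/P)^{n_p}\le\exp(2)<8$. Lemma 3(b) now gives the second bound.

For $P=2$, apply the construction of Example 1 to $\mathscr B_1$ and $\mathscr B_{-z}$. ∎

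**Remark 2.** For $P\ge3$, the two systems in the bound on $K_2$ have static gains $+1$ and $-1$ from $u_1$. Their first inputs, including the missing values, have root mean square at most $5\sqrt P$. Suppose the available entries carry independent Gaussian noise of variance $\varepsilon^2$. By (8) and Pinsker's inequality, the two data distributions have total variation distance at most $64\sqrt{PT}\,\lambda(2/P)^{-n}/\varepsilon$. Deciding the *sign* of the static gain with probability $2/3$, for all such missing values, therefore requires $T\ge\varepsilon^2\lambda(2/P)^{2n}/(192^2P)$.

### B. Upper bound

Each missing entry frees one direction in (5). The next lemma shows that removing a limited number of directions cannot make a Toeplitz matrix too small.

**Lemma 4.** *Let $\psi$ be a scalar polynomial of degree at most $D$, and let $r\ge0$ be an integer with $\beta=(r+2D)/L<1$. Then*

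$$s_{r+1}(\mathscr T_L(\psi))\ge\lambda(\beta)^{-D}\|\psi\|_\infty .$$

*Proof.* Denote the left-hand side by $s$. Adding $D$ rows completes $\mathscr T_L(\psi)$ to a circulant matrix with singular values $|\psi(e^{2\pi ij/L})|$. By interlacing, at most $r+D$ of these exceed $s$.

We may assume that $G=\{z:|z|=1,\ |\psi(z)|>s\}$ is nonempty. It is not the whole circle, since $r+D<L$. The trigonometric polynomial $|\psi|^2-s^2$ has at most $2D$ zeros counted with multiplicity, so $G$ consists of at most $D$ open arcs. An arc containing $k$ of the $L$th roots of unity has length at most $2\pi(k+1)/L$. Hence $G$ has length at most $2\pi\beta$. Since $\psi\ne0$, this forces $s>0$, and Theorem 1 applies to $\psi/s$. ∎

Now let the pattern be any pattern of period $P$, with $\alpha_uP$ missing input entries and $\alpha_yP$ missing outputs per period. For a multiple $L\le T$ of $P$, form the matrix of all windows with stride $P$, as in [5, Lemma 3]:

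$$U_1=\begin{bmatrix}u_{[0,L-1]}&u_{[P,P+L-1]}&u_{[2P,2P+L-1]}&\cdots\end{bmatrix}.$$

Every row is either entirely available or entirely missing. Let $U_2$ consist of the available rows.

**Theorem 3.** *Let $\nu\in\{1,2\}$, $D=n+n_a$ and $\mu>0$. Suppose that*

$$U_\nu U_\nu^\top\succeq\mu^2(T/P)\,I.\tag{9}$$

*(a) If $\beta=\nu\alpha_u+\alpha_y+2D/L<1$, then*

$$K_\nu(u)\le\mu^{-1}\gamma^4\sqrt{(n+1)L}\;\lambda(\beta)^{D}.$$

*(b) If $\alpha_u=0$ and $(1-\alpha_y)L\ge2\gamma^8D(D+1)$, then*

$$K_\nu(u)\le\mu^{-1}\gamma^8\sqrt{2(n+1)/(1-\alpha_y)}.$$

*Proof.* Take $\mathscr B,\mathscr B',w,w'$ as in Definition 2, with arbitrary missing inputs if $\nu=2$. Put $\varepsilon=\|w-w'\|_{\rm av}$.

Let $F$ consist of the columns of $\mathscr T_L(f)$ at the missing inputs and those of $\mathscr T_L(g)$ at the missing outputs. If $\nu=2$, also include the columns of $\mathscr T_L(\Delta)$ at the missing inputs. Then $F$ has $r=(\nu\alpha_u+\alpha_y)L$ columns. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}F)^\perp$, and put $E=\Pi\,\mathscr T_L(\Delta)$.

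Apply $\Pi$ to (5) in each window. On the right-hand side, only the available entries of $w-w'$ remain. Each time instant lies in at most $L/P$ windows, so

$$\|EU_1\|_F\le\gamma^2\varepsilon\sqrt{LT/P}.$$

If $\nu=2$, the columns of $E$ at the missing inputs vanish. In both cases, (9) yields

$$\|E\|_F\le\mu^{-1}\gamma^2\sqrt L\,\varepsilon.\tag{10}$$

(a) Since $\operatorname{rank}(I-\Pi)\le r$, each component of $\Delta$ satisfies $s_{r+1}(\mathscr T_L(\Delta_i))\le\|\Pi\,\mathscr T_L(\Delta_i)\|_F$. Applying Lemma 4 and summing squares gives $\|\Delta\|_2\le\lambda(\beta)^D\|E\|_F$. Combine this with (10) and Lemma 1.

(b) Here $\mathscr T_L(\Delta)=\mathscr T_L(g)Z+E$, where the rows of $Z$ at the available outputs vanish. Complete the two Toeplitz matrices to block circulants $C_\Delta$ and $C_g$ by adding $D$ rows. Then

$$C_g^{-1}C_\Delta=Z+C_g^{-1}\begin{bmatrix}E\\0\end{bmatrix}+Z',\qquad\operatorname{rank}Z'\le D.$$

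The singular values of $C_g$ lie in $[\gamma^{-2},\gamma^2]$. Let $H$ consist of the $(1-\alpha_y)L$ rows of $C_g^{-1}C_\Delta$ at the available outputs. It is within Frobenius distance $\gamma^2\|E\|_F$ of a matrix of rank at most $D$.

All rows of $C_g^{-1}C_\Delta$ have the same norm, which is at least $\gamma^{-2}\|\Delta\|_2$. Also $\|H\|\le\gamma^2\sqrt{D+1}\,\|\Delta\|_2$. By the Eckart–Young theorem and the assumption on $L$,

$$\gamma^4\|E\|_F^2\ge\|H\|_F^2-D\|H\|^2\ge\tfrac12(1-\alpha_y)L\gamma^{-4}\|\Delta\|_2^2 .$$

Again (10) and Lemma 1 complete the proof. ∎

Condition (9) can be met with $\mu=1$ whenever $T\ge(mP+1)(L+1)$. For $j=1,\dots,mP$, place an impulse of height $\sqrt{T/P}$ in channel $\lceil j/P\rceil$ at time $j(L+1)$. Each column of $U_1$ then contains at most one impulse. Since $j(L+1)\equiv j\pmod P$, each row contains exactly one. Thus $U_1U_1^\top=(T/P)I$, and $\|u_i\|^2=T$ for all $i$. This gives matching bounds.

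**Corollary 1.** *Let $m\ge2$, $n\ge8$, $3\le P\le n+1$ and $T\ge(mP+1)(Pn^2+1)$. Suppose every $P$th sample of $u_1$ is missing and all other entries are available. There is an absolute constant $C$ such that, for $\nu\in\{1,2\}$,*

$$\frac{\lambda(\nu/P)^n}{160\sqrt P}\le K_\nu^*\le C\gamma^4n^{3/2}\sqrt P\;\lambda(\nu/P)^{n+n_a}.$$

*In particular, for fixed $\gamma$ and arbitrary $n_a$, the gain $K_\nu^*$ is bounded by a polynomial in $n$ if and only if $n/P=O(\log n)$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, use Theorem 3(a) with $L=Pn^2$ and the impulse input. Then $\beta=\nu/P+2D/L\le5/6$ and $2D^2/L\le8/3$. The derivative of $\log\lambda$ is bounded on $[0,5/6]$, so $\lambda(\beta)^D/\lambda(\nu/P)^D$ is bounded by an absolute constant. The last assertion follows from (2). ∎

**Example 2.** Let $m=\gamma=2$ and $n=n_a=30$, and let the record be long enough for the impulse input in Theorem 3(b). If every third output is missing, then $K_2^*\le2^8\sqrt{93}<2500$. If every third sample of $u_1$ is missing instead, then

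$$K_2^*\ge\frac{(2+\sqrt3)^{30}}{160\sqrt3}>5\times10^{14}.$$

## VI. Randomly missing inputs

The exponential loss does not depend on periodicity. Independent losses produce the same rate.

**Theorem 4.** *Fix $m\ge2$, $\gamma\ge2$, $\nu\in\{1,2\}$ and $0<\alpha<1/\nu$. Let $n\to\infty$ with $T/n^2\to\infty$ and $\log T=o(\sqrt n)$, and let $n_a\le n$ be arbitrary. Suppose each sample of $u_1$ is missing independently with probability $\alpha$, and all other entries are available. For every $\eta>0$, with probability tending to one,*

$$\lambda(\nu\alpha)^{(1-\eta)n}\le K_\nu^*\le\lambda(\nu\alpha)^{(1+\eta)(n+n_a)}.$$

*In particular, if $n_a=o(n)$, then in probability*

$$(K_\nu^*)^{1/n}\longrightarrow\tan\frac{\pi(1+\nu\alpha)}4 .$$

*The same conclusions hold deterministically for any fixed periodic pattern that removes a fraction $\alpha$ of the samples of $u_1$ and nothing else.*

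*Proof.* See the Appendix. ∎

The lower bound holds even for inputs designed with knowledge of the pattern. The upper bound is achieved by Gaussian white noise drawn independently of the pattern.

## VII. Discussion and conclusions

In the presence of noise, missing inputs and missing outputs are not interchangeable. For the single-output class studied here, a guarantee of the kind proved in [5] does extend to missing inputs, and it can be checked on the available inputs. With one input sample lost per period, its noise gain is polynomial at the period $\ell+1$ considered in [5]. This period can be shortened to order $\ell/\log\ell$, and no estimator or input design retains a polynomial gain beyond that. The rate is explicit because the filter that hides a system in Lemma 3 is also extremal for the inequality behind Lemma 4.

The lower bounds are worst-case over $\Sigma$, and particular systems may be much easier. They also treat the missing inputs as unknown numbers, as is usual in the behavioral setting. If these values are known to be independent of the available ones, they can instead be averaged out as a disturbance, which gives a different type of error bound.

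The upper bounds hold for every model in $\Sigma$ that fits the data, but we have not given an efficient method for finding one. When the number of nonzero poles is proportional to $n$, our upper and lower exponents differ by a factor of at most two. The exact exponent in that case remains open, as does the extension to several outputs.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[2] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[3] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," arXiv:2204.02671.

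[5] M. Alsalti, I. Markovsky, V. G. Lopez, and M. A. Müller, "Data-based system representations from irregularly measured data," arXiv:2307.11589.

[6] I. Markovsky, M. Alsalti, V. G. Lopez, and M. A. Müller, "Identification from data with periodically missing output samples," *Automatica*, 2024.

[7] R. Pintelon and J. Schoukens, "Frequency domain system identification with missing data," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] Z. Liu, A. Hansson, and L. Vandenberghe, "Nuclear norm system identification with missing inputs and outputs," *Syst. Control Lett.*, vol. 62, 2013.

[9] I. Markovsky and K. Usevich, "Structured low-rank approximation with missing data," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[10] R. Wallin and A. Isaksson, "Multiple optima in identification of ARX models subject to missing data," *EURASIP J. Adv. Signal Process.*, 2002.

[11] R. S. Risuleo, G. Bottegal, and H. Hjalmarsson, "Kernel-based system identification from noisy and incomplete input-output data," arXiv:1605.03733.

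[12] I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas, "Linear regression under missing or corrupted coordinates," arXiv:2509.19242.

[13] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120.

[14] J. Li, Y. Lu, Y. Mo, and J. Chen, "Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection," arXiv:2512.21096.

[15] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, 2020; arXiv:1809.09726.

[16] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

[17] J. L. Yen, "On nonuniform sampling of bandwidth-limited signals," *IRE Trans. Circuit Theory*, vol. 3, 1956.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

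[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

## Appendix

### A. Proof of the lower bound in Theorem 4

We first bound $\kappa$ for evenly spread nodes, using the argument behind Koksma's inequality.

**Lemma 5.** *Let $h$ divide $N$, and let $X\subset\frac12\mathbb Z\cap[-\frac12,N-\frac12)$ have at most $N$ points. Suppose exactly $k\ge1$ of them lie in each interval $[lh-\frac12,(l+1)h-\frac12)$, $0\le l<N/h$. Then $\kappa(X)\le N(2N)^{4k}$.*

*Proof.* The nodes $z_t=e^{-2\pi it/N}$, $t\in X$, are at least $2/N$ apart. For $|z|=1$, put

$$\chi(z)=\log\max\{|1-z|,1/N\},\qquad S(z)=\sum_{t\in X}\chi(z/z_t).$$

The function $\chi$ has total variation $2\log(2N)$ on the circle. For each $z$, the circle splits into $N/h$ equal arcs, each containing $k$ of the points $z/z_t$. On each arc, a value of $\chi$ differs from the arc average by at most the variation on that arc. Hence $S(z)$ is within $2k\log(2N)$ of $|X|$ times the mean of $\chi$.

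Consider the Lagrange polynomial $\prod_{t'\ne t}(z-z_{t'})/(z_t-z_{t'})$. On the circle, its numerator has modulus at most $N\exp S(z)$, and its denominator has modulus exactly $N\exp S(z_t)$. It is therefore bounded by $(2N)^{4k}$. The coefficient vectors of these polynomials are the rows of $V_X^{-1}$, for $j=0,\dots,|X|-1$. Thus $\|V_X^{-1}\|_F\le\sqrt N(2N)^{4k}$. ∎

Fix $0<\alpha'<\alpha$. Put $h=\lceil(\alpha-\alpha')^{-2}\log T\rceil$ and $N=h\lceil T/h\rceil$, and count times $t\ge T$ as missing. Split $\{0,\dots,N-1\}$ into consecutive blocks of length $h$. By Hoeffding's inequality, a given block has fewer than $\alpha'h$ missing times with probability at most $T^{-2}$. With probability at least $1-1/T$, there is therefore a free set $M$ with exactly $\lceil\alpha'h\rceil$ points in each block. For large $n$, its density $\beta$ lies in $[\alpha',\alpha]$. For a fixed periodic pattern, take $h$ to be the period and $\beta=\alpha$.

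Let $X=M$ if $\nu=1$, and $X=M\cup(M-\frac12)$ if $\nu=2$. Lemma 5 gives

$$\log\kappa(X)=O(\log^2T)=o(n).$$

For $\nu=1$, Lemma 3(a) yields $K_1^*\ge\lambda(\alpha')^{n-o(n)}$.

For $\nu=2$, take $\tau=\frac12$ and the classical maximally flat half-sample interpolator

$$p(z)=\frac{1+z}2\sum_{l=0}^{k-1}\binom{2l}l\Big(\frac{2-z-z^{-1}}{16}\Big)^l .$$

At $z=e^{i\theta}$ with $|\theta|<\pi$, the sum is a partial sum of the power series of $(1-x)^{-1/2}$ at $x=\sin^2(\theta/2)$. The coefficients of this series are positive and decreasing, so its tail is at most $x^k(1-x)^{-1/2}$. Consequently,

$$p(e^{i\theta})=e^{i\theta/2}(1-\rho(\theta)),\qquad0\le\rho(\theta)\le\sin^{2k}(\theta/2).$$

Hence $p(1)=\|p\|_\infty=1$. Since $\sin(\pi\alpha)<1$, condition (7) holds for some $k=O(\log^2T)$. Lemma 3(b) with $n_p=2k=o(n)$ gives $K_2^*\ge\lambda(2\alpha')^{n-o(n)}$.

Choosing $\alpha'$ close enough to $\alpha$ proves the lower bound. ∎

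### B. Proof of the upper bound in Theorem 4

We use Warren's bound [18] in the form given in [19]: if $Q\ge v$, then $Q$ real polynomials of degree at most $q$ in $v$ variables realize at most $(8\mathrm e\,qQ/v)^v$ sign vectors in $\{-,0,+\}^Q$.

Fix $\zeta>0$ with $\beta=\nu\alpha+4\zeta<1$. With probability tending to one, at most $(\alpha+\zeta)T$ entries are missing. For a fixed periodic pattern, this holds for all large $n$. Fix such a pattern, and let $u$ have independent standard Gaussian entries.

For arbitrary $1\times m$ polynomials $f,\Delta$ of degree at most $D=n+n_a$, define $F$ and $\Pi$ as in the proof of Theorem 3, using the single window $L=T$. The matrix $F$ is linear in $(f,\Delta)$ and has $r\le\nu(\alpha+\zeta)T$ columns. Put $s=m^{-1/2}\lambda(\beta)^{-D}$. We claim that, with probability tending to one,

$$\|\Pi\,\mathscr T_T(\Delta)u\|\ge\tfrac s2\|\Delta\|_\infty\qquad\text{for all }f,\Delta.\tag{11}$$

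By homogeneity, we may assume $\|\Delta\|_\infty=1$. Consider the matrices

$$W=(I+t^2FF^\top)^{-1}\mathscr T_T(\Delta),\qquad t\in\mathbb R .$$

They have norm at most one and converge to $\Pi\,\mathscr T_T(\Delta)$ as $t\to\infty$.

*One matrix.* Let $J=\lceil\zeta T\rceil$. For large $n$, we have $r+J+2D\le\beta T$. The difference $W-\mathscr T_T(\Delta)$ has rank at most $r$, and some component satisfies $\|\Delta_i\|_\infty\ge m^{-1/2}$. Lemma 4 gives

$$s_J(W)\ge s_{r+J}(\mathscr T_T(\Delta_i))\ge s.$$

The event $\|Wu\|<s$ thus forces $J$ independent standard Gaussian variables to lie in $(-1,1)$. Its probability is at most $0.7^J$.

*All matrices.* The family has $v=2m(D+1)+1$ real parameters. Each entry of $W$ is a ratio of polynomials of degree at most $4T$ in these parameters, with the positive denominator $\det(I+t^2FF^\top)$. Put $\omega=s/(4mT^{3/2})$, and compare every entry with every multiple of $\omega$ in $[-1,1]$. These comparisons are the signs of at most $mT^2(2/\omega+1)$ polynomials of degree at most $4T$. Since $\log(1/\omega)=O(n)$, Warren's bound shows that they divide the family into $\exp(O(n^2))$ classes. Two matrices in the same class differ by at most $\omega$ in each entry, and hence by at most $\omega\sqrt m\,T$ in norm.

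Choose one matrix from each class. Since $n^2=o(T)$, a union bound shows that all chosen matrices satisfy $\|Wu\|\ge s$ with probability tending to one. With probability tending to one, we also have $\|u_i\|^2\le4T$ for all $i$. On these events, every matrix in the family satisfies

$$\|Wu\|\ge s-2\omega mT^{3/2}=s/2 .$$

Letting $t\to\infty$ proves (11).

*Conclusion.* Applying $\Pi$ to (5) gives

$$\|\Pi\,\mathscr T_T(\Delta)u\|\le\gamma^2\sqrt T\,\|w-w'\|_{\rm av}.$$

For $\nu=2$, the left-hand side does not depend on the missing entries of $u$. By (11) and Lemma 1,

$$K_\nu(u)\le2\gamma^4\sqrt{m(n+1)T}\;\lambda(\nu\alpha+4\zeta)^{n+n_a}.$$

The input $u/2$ is admissible in Definition 2, and $K_\nu(u/2)=2K_\nu(u)$ by linearity. The prefactor is $\exp(o(n))$, so taking $\zeta$ small enough completes the proof. ∎
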